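# The Price of Stabilizing a Black-Box Policy: An Exact Frontier and a Power Law for Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box control policy can be made stable by overriding it with a model-based controller. We determine how much performance this must cost, on a single trajectory of a linear system with an unknown Lipschitz residual. The black box is arbitrary, and performance is measured against its own closed-loop cost. We first show that every deterministic stabilizing rule can lose the black box's entire advantage. We then give a randomized rule whose expected cost is at most $C$ times that of the black box and whose competitive ratio is at most $C\big(\frac{1-1/\kappa}{1-1/C}\big)^{\kappa-1}$, where $\kappa$ measures the uncertainty of the model. No better bound in terms of $C$ and $\kappa$ is possible. Next, we prove that each individual system has an exponent $\beta$ such that losing only a fraction $\delta$ of the performance requires, and permits, a competitive ratio $\delta^{-\beta+o(1)}$. Finally, the same exponent governs learning: for $\beta\ge1$, the minimax interval regret over $N$ deployments is $N^{\beta/(1+\beta)+o(1)}$.

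***Keywords—*** Black-box policy, stability, nonlinear control, consistency and robustness, minimax regret

## 1 Introduction

Learned controllers can exploit features of a plant that a crude model misses, but they carry no stability guarantee. The usual remedy is a *wrapper*, which supervises the learned policy and overrides it with a model-based controller when necessary. Li, Yang, Qu, Lin, Low and Wierman [1] studied wrappers for the system

$$x_{t+1}=\underbrace{Ax_t+Bu_t}_{\text{known model}}+\underbrace{f_t(x_t,u_t)}_{\text{unknown residual}},\qquad t\ge0. \tag{1}$$

Their wrapper gradually moves weight from the black box to a linear quadratic regulator (LQR). They give a stability guarantee. They also bound the competitive ratio when the residual is small and the black box is close to the clairvoyant optimal policy at every state. Their bounds suggest a trade-off between stability and performance, but do not show that one is necessary.

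A trained policy is typically good on average without being uniformly close to a clairvoyant one. On rare runs it lets the state grow and then recovers, using knowledge that the model-based controller lacks. While such a run is in progress, it looks exactly like a failure, and interrupting it is expensive. This leads to the question studied here:

*How much of an arbitrary black-box policy's own performance must be given up to guarantee stability?*

**Contributions.** Call a wrapper *$C$-consistent* if its expected cost never exceeds $C$ times the cost of running the black box alone. Call it *$\Gamma$-robust* if its competitive ratio is at most $\Gamma$ for every black box.

We begin with a negative result (Theorem 1). Even for a known linear black box on a scalar system, every deterministic stabilizing wrapper can lose the whole benefit of the black box. The main results are as follows.

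**Theorem (Informal).** *Suppose the model-based policy is robustly stabilizing. Let $\kappa$ bound the ratio between the model's pessimistic and optimistic costs-to-go.*

*(a) For $1<C\le\kappa$, switching to the model-based policy at a random cost budget is stabilizing, $C$-consistent and $\Gamma$-robust, with*

$$\Gamma=C\left(\frac{1-1/\kappa}{1-1/C}\right)^{\kappa-1}. \tag{2}$$

*Over systems with a given $\kappa$, this is the exact Pareto frontier of all causal wrappers.*

*(b) Each system has an exponent $\beta\in[0,\kappa-1]$ such that the best robustness of a $(1+\delta)$-consistent wrapper is $\delta^{-\beta+o(1)}$.*

*(c) For each system with $\beta\ge1$, the minimax interval regret over $N$ deployments is $N^{\beta/(1+\beta)+o(1)}$. For $\beta<1$ it is $\widetilde O(\sqrt N)$.*

The exponent is zero for sufficiently small residuals, and it can be arbitrarily large. Sublinear regret is therefore always possible, even when black boxes can have infinite cost, but its exponent depends on the plant and can be arbitrarily close to one.

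Our guarantees rest on one observation. A wrapper that abandons the black box just before it recovers pays more than the black box, whereas one that abandoned it much earlier pays far less. A random budget lets the second kind of run pay for the first. Repeating this exchange across scales makes the trade-off submultiplicative, which gives (b). The same exchange pays for the second moment of the cost, which gives (c).

**Related work.** Three lines of work are closest.

*Wrappers with a fallback controller.* Switching from an uncertified controller to a certified one is a standard way to obtain stability [2]. Lu and Mo [3] bound the resulting loss for linear gains on linear stochastic systems, with constants that depend on the uncertified gain. Bolychev et al. [4] randomize the switching and prove goal-reaching guarantees. Our acceptance test follows predictive safety filters [5] and anytime-competitive policies [6]: an action is accepted only if the fallback could still meet a constraint afterwards. What is new here is the law of the budget, its optimality, and the exponent $\beta$.

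*Learning-augmented online problems.* Optimal consistency–robustness trade-offs are known for ski rental [7, 8]. Trade-offs have also been proved for linear quadratic control [9], and for Markov decision processes with compact action sets and Lipschitz costs [10]. We choose the law of the budget by an equalizing differential equation, as in randomized ski rental [11]. The exponent $\kappa/(\kappa-1)$ in our lower bound also appears in the sharp reverse Hölder inequality for $A_1$ weights [12].

*Online selection of controllers.* Li et al. [13] obtain regret $\widetilde O(k^{1/3}T^{2/3})$ for $k$ controllers over $T$ steps, plus a term exponential in the number of destabilizing ones. Xu [14] obtains $O(\sqrt{T\log k})$ on known linear systems, where each policy can be simulated. Both allow persistent disturbances, which we do not treat. Our rates have the form found in heavy-tailed bandits [15], but we assume no moment bound on the black boxes. Bandits with interrupted runs are studied in [16].

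| | Dynamics | Black box in the performance guarantee | Guarantee |
|---|---|---|---|
| [1] | Eq. (1) | Near-optimal at every state | Competitive ratio bound |
| [3] | Linear, noisy | Stabilizing linear gain | Bound on the switching loss |
| [13] | Unknown, Lipschitz | Lipschitz, incrementally stable | Regret bound |
| [14] | Known, linear | Simulable, bounded trajectory gaps | Optimal regret |
| This work | Eq. (1) | Arbitrary | Exact frontier and regret exponent |

## 2 Background and Model

Write $z=(x,u)$. The stage cost is $c(z)=x^\top Qx+u^\top Ru$, where $Q,R\succeq\sigma I$ and $\sigma>0$. A trajectory of (1) costs $\sum_{t\ge0}c(z_t)$. Norms are Euclidean, and all policies are measurable. A *system* is a tuple $(A,B,Q,R,\ell)$ known to the controller.

**Assumption 1** (Residuals). *Each $f_t$ is $\ell$-Lipschitz and satisfies $f_t(0)=0$.*

Let $\mathsf{OPT}$ be the infimum of the cost from $x_0$ when all residuals are known in advance.

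**Model-based advice.** We are given a state feedback $\overline\pi$ with the following property.

**Assumption 2** (Robust fallback). *There is a constant $G$ such that $\overline\pi$ costs at most $G\|x_0\|^2$ for every $x_0$ and all residuals satisfying Assumption 1.*

The LQR has this property under the condition on $\ell$ in [1, Theorem 2]. We impose no other bound on $\ell$.

A *certificate* is a pair of continuous functions $\underline V,\overline V$ such that, for every $x_0$ and all residuals,

$$\underline V(x_0)\le\mathsf{OPT}\qquad\text{and}\qquad\text{cost of }\overline\pi\le\overline V(x_0)\le G\|x_0\|^2.$$

It gives each action an optimistic and a pessimistic value:

$$\underline U(z)=c(z)+\min_{\|w\|\le\ell\|z\|}\underline V(Ax+Bu+w),\qquad \overline U(z)=c(z)+\max_{\|w\|\le\ell\|z\|}\overline V(Ax+Bu+w).$$

**Definition 1** (Gap). *A certificate has gap $\kappa>1$ if $\overline V\le\kappa\underline V$ and $\overline U\le\kappa\underline U$ everywhere.*

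The pair $(\sigma\|x\|^2,G\|x\|^2)$ is always a certificate with a finite gap. We fix a certificate and call its gap $\kappa$ the gap of the system.

**Black-box policy.** A black box is any sequence of maps $\widehat\pi_t$ from states to actions. An *instance* consists of an initial state, residuals and a black box, all fixed in advance. Let $\widehat J\in[0,\infty]$ be the cost of running the black box alone.

As in [1], the black box is queried at the current state. A *wrapper* chooses $u_t$ from $(x_j,\widehat\pi_j(x_j))_{j\le t}$ and a private random seed. It may choose any action, so convex combinations and projections are included. Its cost is denoted by $\mathsf{ALG}$. By convention, a wrapper started at the origin plays zero.

**Performance metrics.**

**Definition 2.** *A wrapper is **$C$-consistent** if $\mathbb E\,\mathsf{ALG}\le C\widehat J$ on every instance. It is **$\Gamma$-robust** if $\mathbb E\,\mathsf{ALG}\le\Gamma\cdot\mathsf{OPT}$ on every instance. It is **stabilizing** if $x_t\to0$ almost surely on every instance.*

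A robust wrapper is stabilizing, since $\sigma\sum_t\|x_t\|^2\le\mathsf{ALG}$. Consistency is equivalent to the following requirement: under every distribution of environments, wrapping multiplies the mean cost by at most $C$.

## 3 Warm-up: Overriding a Linear Policy

One might simply stop the black box when its cost crosses a large threshold. This leaves all cheap runs untouched. The next example shows that it can still be very costly on average.

**Example 1.** Fix $V\ge12$, and let $a=\sqrt{1-1/V}$ and $\ell=(1-a)/2$. Take the scalar system $A=a$, $B=0$, $Q=1$, $R=\ell^2/9$, with $x_0=1$. The input acts only through the residual. The LQR is $\overline\pi=0$, and the black box is $\widehat\pi(x)=3x/\ell$. Set

$$\beta_V=\frac{\ln4}{\ln\frac{V}{V-2}}\ge(V-2)\ln2.$$

**Theorem 1.** *The system in Example 1 has gap $20V+1$, and the following statements hold.*

*(a) For every deterministic stabilizing wrapper, there is a distribution of residuals under which $\mathbb E\widehat J<5$, the LQR costs $V$, and $\mathbb E\,\mathsf{ALG}\ge V$.*

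*(b) For every $\Gamma\ge1$, there is a distribution of residuals under which $\widehat\pi$ has the least expected cost of all causal policies, and every $\Gamma$-robust wrapper satisfies*

$$\mathbb E\,\mathsf{ALG}\ge\Big(1+\tfrac14(16\Gamma)^{-1/\beta_V}\Big)\mathbb E\widehat J.$$

The proof is in Appendix B. Part (a) covers the adaptive policy of [1]. Part (b) shows that robustness has a price even for a perfectly trained policy on its own training distribution.

## 4 Random-Budget Control

Theorem 1(a) tells us to randomize, and one random number suffices. For $1<C\le\kappa$, define

$$\Sigma=\Sigma_\kappa(C)=\left(\frac{1-1/\kappa}{1-1/C}\right)^{\kappa-1},\qquad F(s)=(C-1)\left(\frac{\kappa}{\kappa-1}s^{1/(\kappa-1)}-1\right).$$

Since $F(1)=\frac{C-1}{\kappa-1}$ and $F(\Sigma)=1$, the function $F$ is a distribution function on $[1,\Sigma]$ with an atom at $1$. Let $S_t=\sum_{j<t}c(z_j)$ be the cost paid before time $t$.

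> **Algorithm 1: Random-budget control**
>
> 1. Draw $Z\sim F$ and set the budget $\theta=\kappa Z\,\underline V(x_0)$.
> 2. While $S_t+\overline U(x_t,\widehat\pi_t(x_t))\le\theta$, play $u_t=\widehat\pi_t(x_t)$.
> 3. From the first time the test fails, play $\overline\pi$ forever.

### 4.1 Theoretical guarantees

**Stability and consistency.**

**Theorem 2.** *On every instance, Algorithm 1 satisfies*

$$\mathbb E\,\mathsf{ALG}\le C\min\{\widehat J,\Sigma\cdot\mathsf{OPT}\}.$$

*For every value of $Z$, it also satisfies $\mathsf{ALG}\le\kappa\min\{\widehat J,\Sigma\cdot\mathsf{OPT}\}$.*

Stability therefore holds on every run. Appendix C.1 upgrades it to uniform exponential stability at an arbitrarily small extra cost.

**Optimality.** No causal wrapper has a better guarantee, however it blends, probes or returns to the black box.

**Theorem 3.** *Let $1<C<\kappa$ and $\Gamma<C\,\Sigma_\kappa(C)$. There is a system with two states and three inputs, whose LQR has a quadratic certificate of gap $\kappa$, on which:*

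*(a) no wrapper is both $C$-consistent and $\Gamma$-robust;*

*(b) no deterministic stabilizing wrapper is $C$-consistent.*

Ignoring the black box is already $\kappa$-consistent. Part (b) thus says that deterministic stabilizing wrappers gain nothing in the worst case. The black boxes used for Theorem 3 are discontinuous. Example 1 shows that linear ones already force an exponent of order $\kappa$.

**A power law for each system.** Theorem 3 concerns the hardest system with a given gap. Now fix any system. Let $\Gamma^*(\delta)$ be the infimum of the robustness of its $(1+\delta)$-consistent wrappers.

**Theorem 4.** *Under Assumptions 1 and 2:*

*(a) The limit*

$$\beta=\lim_{\delta\downarrow0}\frac{\ln\Gamma^*(\delta)}{\ln(1/\delta)}$$

*exists and lies in $[0,\kappa-1]$. Moreover, for every $\delta>0$,*

$$\Gamma^*(\delta)\ge\frac{(4\delta)^{-\beta}}{2\kappa}. \tag{3}$$

*(b) If $(\kappa-1)G<\sigma$, some deterministic wrapper is $1$-consistent with finite robustness, so $\beta=0$. For fixed $A,B,Q,R$ with $(A,B)$ stabilizable, the LQR has such a certificate for all sufficiently small $\ell$.*

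We call $\beta$ the *price exponent*. It depends only on the system, and not on the chosen fallback or certificate. By (b), a sufficiently accurate model removes the trade-off altogether. In Example 1, by contrast, $(V-2)\ln2\le\beta\le20V$. Theorems 2 and 3 are proved in Appendix C, and Theorem 4 in Appendix D.

## 5 Learning Which Policy to Trust

### 5.1 Repeated deployments

Suppose the controller is deployed $N$ times. Deployment $e$ has its own initial state, of norm at most one, its own residuals, and its own black boxes $\widehat\pi^1,\dots,\widehat\pi^k$. These are arbitrary and fixed in advance. The learner may query all $k$ black boxes at its current state, and it remembers its earlier trajectories.

Set $\widehat\pi^0=\overline\pi$. Let $\widehat J_e^{\,i}\in[0,\infty]$ be the cost of running $\widehat\pi^i$ alone in deployment $e$. To account for distribution shift, we measure regret on every interval of deployments:

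$$\mathsf{Reg}=\max_{0\le i\le k}\ \max_{1\le e_1\le e_2\le N}\ \sum_{e=e_1}^{e_2}\big(\mathbb E\,\mathsf{ALG}_e-\widehat J_e^{\,i}\big).$$

Let $\mathsf{Reg}^*(k,N)$ be the minimax value of this quantity.

### 5.2 Learning budgets online

Fix $\beta'>\beta$ with $\beta'\ge1$, and put $\alpha=1/\beta'$. Lemma 6 gives constants $M,\eta_0>0$ and wrappers $W^\eta$, for $0<\eta\le\eta_0$, whose cost $X$ satisfies

$$\eta X\le\tfrac14,\qquad\mathbb E[X+\eta X^2]\le\widehat J+M\eta^\alpha\qquad\text{whenever }\|x_0\|\le1. \tag{4}$$

The second moment is thus paid for by the black box's own cost, up to a small bias. We combine (4) with the Prod update [17] and fixed share [18]. Policies with more weight receive larger budgets, in the manner of the weight-dependent truncation of [19].

> **Algorithm 2: Learning with random budgets** (step size $\eta$)
>
> Start with $q$ uniform on $\{0,\dots,k\}$. In each deployment:
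>
> 1. Call $i$ *eligible* if $\eta/q_i\le\eta_0$.
> 2. Draw $I\sim q$. If $I$ is eligible, run $W^{\eta/q_I}$ on $\widehat\pi^I$. Otherwise run $\overline\pi$. Let $X$ be the cost.
> 3. For eligible $i$, set $Y_i=X\mathbf 1\{I=i\}/q_i-2M(\eta/q_i)^\alpha$. For other $i$, set $Y_i=0$.
> 4. Update $\displaystyle q_i\leftarrow\frac N{N+1}\cdot\frac{q_i(1-\eta Y_i)}{1-\eta\langle q,Y\rangle}+\frac1{(N+1)(k+1)}$.

**Theorem 5.** *Parts (a) and (b) hold for every system satisfying Assumptions 1 and 2. Implied constants do not depend on $k$ or $N$.*

*(a) For every $\beta'>\beta$ with $\beta'\ge1$, Algorithm 2 with a suitable step size has*

$$\mathsf{Reg}=O\Big(\big(k\ln(2kN)\big)^{\frac1{1+\beta'}}N^{\frac{\beta'}{1+\beta'}}\Big).$$

*(b) If $\beta>0$, then $\mathsf{Reg}^*(1,N)=\Omega\big(N^{\beta/(1+\beta)}\big)$.*

*(c) For every $\kappa>2$ and $\epsilon>0$, some system with gap $\kappa$ has*

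$$\mathsf{Reg}^*(k,N)=\Omega\big(k(N/k)^{1-1/\kappa-\epsilon}\big)\qquad\text{for }2\le k\le N.$$

*This holds even if regret is measured only on the full interval $[1,N]$.*

For fixed $k$, parts (a) and (b) identify the regret exponent of every system with $\beta\ge1$. For $\beta<1$, part (a) gives $O(\sqrt{kN\ln(2kN)})$. Over systems with gap $\kappa>2$, parts (a) and (c) give the worst-case rate $k^{1/\kappa}N^{1-1/\kappa}$, up to a logarithm and an arbitrarily small change of exponents. The proof is in Appendix E.

## 6 Concluding Remarks

The price of stabilizing an arbitrary black box follows a power law. Its exponent is a property of the uncertain plant, and it also determines how quickly one can learn which black box to trust. In terms of the certificate gap, a single random budget attains the exact frontier.

Several questions remain open. We do not have a formula for $\beta$ in terms of $(A,B,Q,R,\ell)$, nor the exact regret exponent of each system with $\beta<1$. Our regret results also use repeated deployments. Extending them to one trajectory with persistent disturbances would require a way to rejoin a black box after overriding it.

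## Appendix A. Useful Lemmas

Write $c_t=c(z_t)$. Assumption 1 is invariant under time shifts, so certificates apply from any starting time. It also implies $\|f_t(z)\|\le\ell\|z\|$. Hence, along the black box's own trajectory,

$$S_t+\underline U(z_t)\le\widehat J,\qquad S_{t+1}+\overline V(x_{t+1})\le S_t+\overline U(z_t). \tag{5}$$

**Lemma 1** (Budget rule). *Let $\theta\ge\overline V(x_0)$. Along the black box's trajectory, let $T$ be the first time at which $S_T+\overline U(z_T)>\theta$. If $T=\infty$, then $\widehat J\le\theta$. If $T<\infty$, then*

$$S_T+\overline V(x_T)\le\theta<\kappa\widehat J.$$

*Proof.* The inequality $S_t+\overline V(x_t)\le\theta$ holds at $t=0$. By (5), it also holds after each accepted step. This gives both upper bounds by $\theta$. If $T<\infty$, then $\theta<S_T+\kappa\underline U(z_T)\le\kappa\widehat J$. ∎

**Lemma 2** (Verification). *Suppose random variables $\Phi_t\ge0$ are bounded by a fixed multiple of $c_t$, and that $\mathbb E[c_t+\Phi_{t+1}]\ge\mathbb E\Phi_t-e_t$ with $e_t\ge0$. Then $\mathbb E\,\mathsf{ALG}\ge\mathbb E\Phi_0-\sum_te_t$.*

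*Proof.* We may assume $\mathbb E\,\mathsf{ALG}<\infty$. Then $\mathbb E\Phi_t\to0$, and the inequalities telescope. ∎

## Appendix B. Proof of Theorem 1

Put $v=\ell u$, so that $c=x^2+v^2/9$. Since $1-(a+\ell)^2\ge(1-a^2)/2$, the pair $(x^2,2Vx^2)$ is a certificate. Its gap is $20V+1$, because

$$\overline U\le c+2V(|x|+|v|)^2\le(1+20V)c\le(1+20V)\underline U.$$

For $\tau\in\{0,1,\dots,\infty\}$, define the instance $I_\tau$ by

$$f_t(x,u)=\begin{cases}\min\{|v|,\ (2-a)2^t+|v-3\cdot2^t|\},&t<\tau,\\ \min\{|v|,\ -a2^t+|v-3\cdot2^t|\},&t=\tau,\\ 0,&t>\tau.\end{cases}$$

These residuals satisfy Assumption 1. The LQR costs $1/(1-a^2)=V$, so $\mathsf{OPT}\le V$. The black box visits $1,2,\dots,2^\tau$ and then $0$, so $\widehat J=2\sum_{t\le\tau}4^t$. Under any policy, $x_t>0$ for $t\le\tau$.

Call step $t$ *active* if $|v_t-3\cdot2^t|<a2^t$, and *passive* otherwise. A passive step has $f_t\ge0$ for every $\tau$. An active step with $t<\tau$ has $f_t=(2-a)2^t+|v_t-3\cdot2^t|$.

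**Part (a).** On $I_\infty$, we have $x_t\ge2^t$ as long as all earlier steps were active. A stabilizing wrapper therefore has a first passive step $D$, and $x_D\ge2^D$.

On $I_D$, the wrapper takes the same actions through time $D$. From then on $x_{t+1}\ge ax_t$, so it pays at least $V4^D$. Choose $I_D$ with probability $4^{-D}$, and $I_0$ otherwise. Then $\mathbb E\,\mathsf{ALG}\ge V$, whereas $\mathbb E\widehat J\le2+\frac83<5$.

**Part (b).** Let $\gamma=1-2/V$. Draw $\tau$ with $\Pr(\tau>t\mid\tau\ge t)=\gamma_t/4$, where each $\gamma_t\in[\frac23,\gamma]$. Define

$$V_t=2(1+\gamma_t+\gamma_t\gamma_{t+1}+\cdots).$$

Then $V_t=2+\gamma_tV_{t+1}\le V$ and $\mathbb E\widehat J=V_0$.

We claim that every causal policy has expected cost at least $V_0$. Set

$$\Phi_t=\begin{cases}x_t^2+(V_t-1)\min\{x_t,2^t\}^2,&\tau\ge t,\\ Vx_t^2,&\tau<t.\end{cases}$$

We check Lemma 2 with $e_t=0$, conditioning on the seed and on $\min\{\tau,t\}$. If $\tau<t$, the required inequality follows from $1+a^2V=V$.

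If $\tau\ge t$, measure states and inputs in units of $2^t$. Put $y=\min\{x_t,1\}$ and $d=|v_t-3|$. We must show that $v_t^2/9+\mathbb E\Phi_{t+1}\ge(V_t-1)y^2$.

For a passive step, $x_{t+1}\ge ay$ in both outcomes. Using $a^2V=V-1$ and $(1-\gamma_t)V\ge2$, we get

$$\mathbb E\Phi_{t+1}\ge a^2y^2\Big(V-\tfrac{\gamma_t}4(V-V_{t+1})\Big)\ge y^2\big(V-1-\gamma_t(V-V_{t+1})\big)\ge(V_t-1)y^2.$$

For an active step, $v_t^2/9\ge1-\frac23d$, and $x_{t+1}\ge2y+d$ when $\tau>t$. Therefore

$$\frac{v_t^2}9+\mathbb E\Phi_{t+1}\ge1-\tfrac23d+\gamma_t(V_{t+1}y^2+yd)\ge1+(V_t-2)y^2-\tfrac23d(1-y).$$

This is at least $(V_t-1)y^2$, because $d<1$ and $1-y\le1-y^2$. The claim follows, so $\widehat\pi$ is optimal under each of these distributions.

Let $m$ be the least integer with $4^m\ge4\Gamma$. Let $\mu$ be the distribution with all $\gamma_t=\gamma$, for which $V_0=V$. Let $\mu'$ use $\gamma_t=\gamma$ for $t<m$ and $\gamma_t=\frac23$ afterwards. Then

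$$\mathbb E_{\mu'}\widehat J=V-(V-6)\gamma^m\le V-\tfrac12V\gamma^m.$$

The two distributions agree on $\{\tau<m\}$, and a $\Gamma$-robust wrapper has expected cost at most $\Gamma V$ on each $I_\tau$. Hence

$$\mathbb E_{\mu'}\mathsf{ALG}\ge\mathbb E_\mu\mathsf{ALG}-(\gamma/4)^m\Gamma V\ge V-\tfrac14V\gamma^m.$$

The excess over the black box is at least $\frac14\gamma^m\mathbb E_{\mu'}\widehat J$. Finally, $\gamma^m=(4^m)^{-1/\beta_V}\ge(16\Gamma)^{-1/\beta_V}$. ∎

## Appendix C. Frontier Analysis

### C.1 Proof of Theorem 2

Assume $x_0\ne0$, and let $s=\widehat J/\underline V(x_0)\in[1,\infty]$. Since $Z\ge1$, we have $\theta\ge\overline V(x_0)$. By Lemma 1, $\mathsf{ALG}\le\kappa Z\,\underline V(x_0)$ always, and $\mathsf{ALG}=\widehat J$ when $Z>s$. Together with $\underline V(x_0)\le\mathsf{OPT}$, this proves the bound for each value of $Z$.

It also gives $\mathbb E\,\mathsf{ALG}\le\underline V(x_0)\,\phi(\min\{s,\Sigma\})$, where

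$$\phi(s)=\kappa\,\mathbb E[Z\mathbf 1\{Z\le s\}]+s(1-F(s)).$$

We have $\phi(1)=1+(\kappa-1)F(1)=C$. The function $F$ satisfies $(\kappa-1)sF'(s)=F(s)+C-1$. Hence, on $(1,\Sigma)$,

$$\phi'(s)=(\kappa-1)sF'(s)+1-F(s)=C.$$

Thus $\phi(s)=Cs$, which proves the bound in expectation. ∎

*Exponential stability.* Fix $\epsilon>0$, and also switch to $\overline\pi$ as soon as $\overline V(x_t)\le\epsilon S_t$. This multiplies the cost by at most $1+\epsilon$ and keeps it at most $\theta$.

Before the switch, $c_t\ge(\sigma/G)\overline V(x_t)>(\epsilon\sigma/G)S_t$, so $S_t$ grows geometrically. Since $S_1\ge\sigma\|x_0\|^2$ and $S_t\le\kappa\Sigma G\|x_0\|^2$, the switching time is bounded uniformly over instances and seeds. After the switch, the remaining cost shrinks by a factor $1-\sigma/G$ or better at each step. The state therefore decays exponentially, with uniform constants.

### C.2 A family of hard systems

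Fix $1<g<b$ and a small $\ell>0$. Put $h=g-1$ and $\rho=\ell^2/(b-1)\le1$. The state is $x\in\mathbb R^2$, with first coordinate $y$. The input is $u=(v,s)\in\mathbb R^2\times\mathbb R$, and

$$Ax+Bu=\sqrt g\,x+v,\qquad c(z)=\rho\|x\|^2+\|v\|^2+\rho s^2.$$

The plant is unstable. The input $v$ is reliable but expensive, while $s$ is cheap and acts only through the residual.

For $j\in\{1,b\}$, let $P_j$ be the positive root of $P=\rho+gP/(1+jP)$. Equivalently,

$$P_jy^2=\min_d\big\{\rho y^2+d^2/j+P_j(\sqrt g\,y+d)^2\big\}. \tag{6}$$

As $\ell\to0$, we have $P_j\to h/j$. Below, *the limit* means first $\ell\to0$ and then $g\downarrow1$.

**Lemma 3.** *The LQR has a quadratic certificate whose gap tends to $b$ in the limit.*

*Proof.* We have

$$\ell^2\|z\|^2=(b-1)(c-\|v\|^2)+\ell^2\|v\|^2\le(b-1)c.$$

Let $b'=(1+\ell)^2+b-1$. For $\|w\|\le\ell\|z\|$, the Cauchy–Schwarz inequality gives

$$\|v+w\|\le(1+\ell)\|v\|+\sqrt{(b-1)(c-\|v\|^2)}\le\sqrt{b'c}.$$

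Also, $\|d\|^2+h\|\sqrt g\,x+d\|^2\ge h\|x\|^2$ for every $d\in\mathbb R^2$. Thus $b'c_t+h\|x_{t+1}\|^2\ge h\|x_t\|^2$. Finite cost forces $x_t\to0$, so we may take $\underline V(x)=(h/b')\|x\|^2$.

The LQR is $v=-Kx$, $s=0$, where $K=\sqrt gP_1/(1+P_1)\to h/\sqrt g$ as $\ell\to0$. Summing a geometric series, we may take $\overline V(x)=G\|x\|^2$ for small $\ell$, with

$$G=\frac{\rho+K^2}{1-\big(\sqrt g-K+\ell\sqrt{1+K^2}\big)^2}\longrightarrow h\qquad(\ell\to0).$$

The two vectors $w$ that attain $\overline U(z)$ and $\underline U(z)$ differ by at most $2\sqrt{(b-1)c}$. The triangle inequality and $c\le\underline U$ give

$$\sqrt{\overline U}\le\Big(\sqrt{Gb'/h}+2\sqrt{G(b-1)}\Big)\sqrt{\underline U}.$$

The same factor bounds $\sqrt{\overline V/\underline V}$, and it tends to $\sqrt b$. ∎

**Random instances.** The black box will let the state grow for a random time $\tau$, and then recover using the cheap input. Define $\nu$ by

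$$P_1=\rho+g\big(\nu P_1+(1-\nu)P_b\big). \tag{7}$$

Let $p=b/(b-1)$. As $\ell\to0$, we have $\nu\to1-p(1-1/g)\in(0,1/g)$. We take $\ell$ small enough that $0<\nu g<1$. Writing $\nu=g^{-p'}$, we get $p'\to p$ in the limit.

Fix a small $\iota>0$ and draw the following variables independently:

- $\tau\ge1$ with $\Pr(\tau>t)=\nu^t$;
- $\xi_t$ uniform on $\{\xi:1-\iota\le|\xi|\le1\}$, for $t\ge0$;
- $\omega_t$ uniform on $[0,\iota2^{-t}]$, for $t\ge1$.

Set $\omega_0=0$, $x_0=(1,0)$ and $f_t(x,u)=(\ell\xi_ts,0)$.

Define $\widehat y_0=1$ and $\widehat y_{t+1}=\sqrt g\,\widehat y_t+d_t$. Here $d_t=0$ for $t<\tau$. For $t\ge\tau$, it is the minimizer in (6) with $j=b$ and $y=\widehat y_t$. At the state $\widehat x_t=(\widehat y_t,\omega_t)$, the black box $\widehat\pi_t$ outputs

$$\widehat v_t=\Big(\frac{d_t}b,\ \omega_{t+1}-\sqrt g\,\omega_t\Big),\qquad\widehat s_t=\frac{(b-1)d_t}{b\ell\xi_t}.$$

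At every other state it outputs the LQR action. Its own trajectory is then $(\widehat x_t)$.

Let $J_\tau=\rho\sum_{t<\tau}g^t+P_bg^\tau$. Producing $d_t$ costs at most $d_t^2/(b(1-\iota)^2)$, and the second coordinate costs $O(\iota^2)$ in total. The same construction with $\tau=0$ bounds $\mathsf{OPT}$. Hence, uniformly as $\iota\to0$,

$$\widehat J\le(1+o(1))J_\tau,\qquad\mathsf{OPT}\le(1+o(1))P_b. \tag{8}$$

By (7), $\mathbb EJ_\tau=(\rho+(1-\nu)gP_b)/(1-\nu g)=P_1$.

For later use, we allow $k\ge1$ such black boxes. They share $(\xi_t)$ and have independent $(\tau^i,\omega^i)$. Call this law $\mathbb P_0$. Given $m\ge2$, let $\mathbb P_i$ be the law obtained by replacing $\tau^i$ with $\min\{\tau^i,m\}$. Define

$$H^i=\{\tau^i\ge m,\ x_m=\widehat x^{\,i}_m\},\qquad\Delta=\nu(P_1-P_b)g^m.$$

**Lemma 4.** *Every causal policy that queries the black boxes at its current state satisfies*

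$$\mathbb E_0\mathsf{ALG}\ge P_1,\qquad\mathbb E_i\mathsf{ALG}\ge P_1-\Delta\,\mathbb P_i(H^i),\qquad\sum_{i=1}^k\mathbb P_0(H^i)\le\nu^{m-1}.$$

*Proof.* Say the policy is *on path $i$* at time $t$ if $x_t=\widehat x_t^{\,i}$. Let $\mathcal F_t$ be generated by the seed, the observations through time $t$, and the variables $\xi_{<t}$, $\omega^i_{\le t}$ and $\min\{\tau^i,t+1\}$ for all $i$.

The observation at time $t$ depends on $\omega^i_{t+1}$ only if the policy is on path $i$. The second coordinate of $x_{t+1}$ is $\mathcal F_t$-measurable, and $\omega^i_{t+1}$ has a density. Almost surely, then, a policy that leaves a path never returns to it. Almost surely, it is also on at most one path at each time $t\ge1$.

Set $\Phi_t=P_by_t^2$ if, for some $i$ with $\tau^i\le t$, the policy was on path $i$ at time $\tau^i$. Otherwise set $\Phi_t=P_1y_t^2$. We check that $\mathbb E_0[c_t+\Phi_{t+1}\mid\mathcal F_t]\ge\Phi_t$ in three cases. Write $v_1$ for the first coordinate of the current $v$.

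1. *The first definition of $\Phi_t$ applies.* Since $(v_1+\ell\xi_ts)^2\le b(v_1^2+\rho s^2)$, the inequality follows from (6) with $j=b$.

2. *The policy is on a path $i$ with $\tau^i>t$ and plays that black box's suggestion.* It stays on the path, and $\tau^i=t+1$ has conditional probability $1-\nu$. The inequality follows from (7).

3. *Neither case applies.* The policy is on no path with $\tau^i\le t$, so $\xi_t$ is independent of $\mathcal F_t$. It almost surely leaves every path it is on. Indeed, if $s\ne0$ then $y_{t+1}$ has a density, and if $s=0$ then $v$ differs from the suggestion. Thus $\Phi_{t+1}=P_1y_{t+1}^2$. Since $\mathbb E\xi_t=0$, its conditional mean is at least $P_1(\sqrt g\,y_t+v_1)^2$. Now apply (6) with $j=1$.

Lemma 2 gives the first claim. Under $\mathbb P_i$, only case 2 changes, and only on path $i$ at $t=m-1$. There the inequality loses $\Delta$, on an event that almost surely equals $H^i$. This gives the second claim.

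Finally, $H^i$ almost surely requires both $\tau^i\ge m$ and $u_0=\widehat\pi^i_0(x_0)$. The events $\{u_0=\widehat\pi^i_0(x_0)\}$ are almost surely disjoint, and they are independent of $(\tau^1,\dots,\tau^k)$. This gives the third claim. ∎

### C.3 Proof of Theorem 3

We may assume $\Gamma\ge C$. By continuity, choose $b\in(C,\kappa)$ with $\Gamma<C\Sigma_b(C)$. By Lemma 3, systems sufficiently near the limit have gap $\kappa$.

**Part (a).** Suppose a wrapper is $C$-consistent and $\Gamma$-robust. Apply Lemma 4 with $k=1$, use (8), and let $\iota\to0$. This gives

$$P_1/P_b\le\mathbb E\min\{CJ_\tau/P_b,\ \Gamma\}. \tag{9}$$

In the limit, the left side tends to $b$. As $\ell\to0$, we have $J_\tau/P_b\to g^\tau$. As $g\downarrow1$, the variable $g^\tau$ converges in distribution to $Y$, where $\Pr(Y>y)=y^{-p}$ for $y\ge1$. The right side of (9) therefore tends to

$$\mathbb E\min\{CY,\Gamma\}=C\Big(b-(b-1)(\Gamma/C)^{-1/(b-1)}\Big).$$

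This expression increases strictly with $\Gamma$ and equals $b$ at $\Gamma=C\Sigma_b(C)$. So it is less than $b$, and (9) fails near the limit.

**Part (b).** Run a deterministic stabilizing wrapper on the instance with $\tau=\infty$ and all $\xi_t=\omega_t=0$. Here we take $\widehat s_t=0$ whenever $d_t=0$. Since the plant is unstable, there is a first time $D$ with $v_D\ne0$.

Now set $\tau=D+1$. Keep $\xi_t=0$ for $t\le D$ and $\omega_t=0$ for $t\le D+1$, and draw the remaining variables as before. The wrapper acts identically through time $D$, then leaves the path and almost surely never returns. The cost estimate in case 3 of Lemma 4, applied from time $D$, gives $\mathbb E\,\mathsf{ALG}\ge P_1g^D$.

By the bound on $\widehat J$ in (8), $\widehat J\le(1+o(1))(P_b+\rho/h)g^{D+1}$. The wrapper's consistency is therefore at least $P_1/(g(P_b+\rho/h))$, which tends to $b>C$. ∎

## Appendix D. Exponent Analysis

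### D.1 Amplifying a wrapper

Let $W$ be $(1+\delta)$-consistent and $\Gamma$-robust, with $0<\delta<\frac14$. Put

$$r=4\delta,\qquad\Lambda=2\kappa\Gamma,\qquad\theta_j=\Lambda^j\,\overline V(x_0).$$

For $m\ge0$, define a wrapper $W_m$ as follows. It draws $L\in\{0,\dots,m\}$ with $\Pr(L\le j)=r^{m-j}$ and follows the black box under the budget $\theta_L$. When the test of Lemma 1 fails, it starts $W$ from the current state, on the same black box.

**Lemma 5** (Amplification). *Let $X$ be the cost of $W_m$.*

*(a) The wrapper $W_m$ is $(1+r^m)$-consistent and $\Lambda^{m+1}$-robust.*

*(b) Suppose also that $r\ge1/\Lambda$ and that $W$ costs at most $\Gamma_1\mathsf{OPT}$ for every seed. Let $\eta_0=(4\kappa\Gamma_1^2G\Lambda^2)^{-1}$. If $\|x_0\|\le1$ and $0<\eta\le\eta_0\Lambda^{-m}$, then*

$$\eta X\le\tfrac14,\qquad\mathbb E[X+\eta X^2]\le\widehat J+G\Lambda r^m.$$

*Proof.* Assume $x_0\ne0$.

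(a) If $W$ starts at time $T$, the remaining instance has black-box cost $\widehat J-S_T$ and optimal cost at most $\overline V(x_T)$. Whether or not $W$ is started, Lemma 1 therefore gives

$$\mathbb E[X\mid L]\le\min\{(1+\delta)\widehat J,\ \Gamma\theta_L\}.$$

Robustness follows from $\Gamma\theta_m\le\kappa\Gamma\Lambda^m\mathsf{OPT}$.

Suppose $\widehat J<\infty$, and let $j\ge0$ be the largest integer with $\theta_j\le\kappa\widehat J$. If $L>j$, the test never fails and $X=\widehat J$. If $L<j$, the conditional mean of $X$ is at most $\Gamma\theta_j/\Lambda\le\widehat J/2$. Only the level $L=j$ can lose in expectation. Thus

$$\frac{\mathbb EX-\widehat J}{\widehat J}\le\delta\Pr(L=j)-\tfrac12\Pr(L<j)\le\begin{cases}\frac14r^{m+1},&j=0,\\ -\frac14r^{m-j+1},&1\le j\le m,\\ -\frac12,&j>m.\end{cases} \tag{10}$$

This proves consistency.

(b) Lemma 1 gives $X\le\Gamma_1\theta_m\le\Gamma_1G\Lambda^m$, so $\eta X\le\frac14$. For the second claim we may assume $\widehat J<\infty$. Lemma 1 also gives $X\le\kappa\Gamma_1\widehat J\le\Gamma_1\theta_{j+1}$. Consequently,

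$$\eta X^2\le\eta\kappa\Gamma_1^2G\Lambda^{\min\{j+1,m\}}\widehat J\le\begin{cases}\frac14r^{m-j+1}\widehat J,&j\le m,\\ \frac14\widehat J,&j>m.\end{cases}$$

Combine this with (10). The excess $\mathbb E[X+\eta X^2]-\widehat J$ is nonpositive unless $j=0$. In that case $\widehat J<\theta_1\le G\Lambda$, so the excess is at most $G\Lambda r^m$. ∎

### D.2 Proof of Theorem 4

**Part (a).** Theorem 2 gives $1\le\Gamma^*(\delta)=O(\delta^{-(\kappa-1)})$ as $\delta\downarrow0$.

Fix $\delta<\frac14$ and $\Gamma>\Gamma^*(\delta)$. For $\epsilon\in(0,1)$, apply Lemma 5(a) with $m=\lceil\ln(1/\epsilon)/\ln(1/r)\rceil$. It gives $\Gamma^*(\epsilon)\le\Lambda^{m+1}$. Letting $\epsilon\downarrow0$ and then $\Gamma\downarrow\Gamma^*(\delta)$, we obtain

$$\limsup_{\epsilon\downarrow0}\frac{\ln\Gamma^*(\epsilon)}{\ln(1/\epsilon)}\le\frac{\ln(2\kappa\Gamma^*(\delta))}{\ln(1/(4\delta))}. \tag{11}$$

Taking the lower limit of the right side as $\delta\downarrow0$ shows that $\beta$ exists. Rearranging (11) gives (3) for $\delta<\frac14$. For larger $\delta$, inequality (3) follows from $\Gamma^*\ge1$.

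**Part (b).** Follow the black box while $\underline U(x_t,\widehat\pi_t(x_t))<\overline V(x_t)$, and then switch to $\overline\pi$ forever. If the switch occurs at time $T$, the cost is at most $S_T+\overline V(x_T)$, which is at most $\widehat J$ by (5). So this wrapper is $1$-consistent.

At an accepted step,

$$c_t+\overline V(x_{t+1})\le\overline U(z_t)\le\kappa\overline V(x_t)\le\overline V(x_t)+(\kappa-1)(G/\sigma)c_t.$$

Let $\lambda=1-(\kappa-1)G/\sigma\in(0,1)$. Then $\lambda S_t+\overline V(x_t)\le\overline V(x_0)$ up to the switch. Hence $\mathsf{ALG}\le\overline V(x_0)/\lambda\le(\kappa/\lambda)\mathsf{OPT}$.

For the last claim, let $V_{\rm nom}$ be the quadratic value function of the nominal LQR problem. It satisfies $c(z)+V_{\rm nom}(Ax+Bu)\ge V_{\rm nom}(x)$, with equality for the LQR action. There is a constant $M_0$ such that, for $\ell\le1$ and $\|w\|\le\ell\|z\|$,

$$|V_{\rm nom}(Ax+Bu+w)-V_{\rm nom}(Ax+Bu)|\le M_0\ell\,c(z).$$

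When $M_0\ell<1$, telescoping shows that $\underline V=V_{\rm nom}/(1+M_0\ell)$ and $\overline V=V_{\rm nom}/(1-M_0\ell)$ form a certificate. Moreover,

$$(1-M_0\ell)\,\overline U(z)\le c(z)+V_{\rm nom}(Ax+Bu)\le(1+M_0\ell)\,\underline U(z).$$

So we may take $\kappa=(1+M_0\ell)/(1-M_0\ell)$. As $\ell\to0$, this tends to one while $G$ stays bounded. ∎

## Appendix E. Regret Analysis

### E.1 Proof of Theorem 5(a)

**Lemma 6.** *Let $\beta'>\beta$, $\beta'\ge1$ and $\alpha=1/\beta'$. There are constants $M,\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, some wrapper $W^\eta$ satisfies (4).*

*Proof.* By Theorem 4, we can choose $\delta<\min\{\frac14,\kappa-1\}$ with $8\kappa\Gamma^*(\delta/3)\le(4\delta)^{-\beta'}$. Take a wrapper $W'$ that is $(1+\delta/3)$-consistent and $2\Gamma^*(\delta/3)$-robust.

Let $W$ be Algorithm 1 with $C=1+\delta/3$ and with $W'$ in the role of the black box. Once the instance and the seed of $W'$ are fixed, the actions of $W'$ form a fixed sequence, so Theorem 2 applies. It shows that $W$ is $(1+\delta)$-consistent and $\Gamma$-robust for $\Gamma=(4\delta)^{-\beta'}/(2\kappa)$. It also bounds the cost of $W$ by a constant times $\mathsf{OPT}$ for every seed.

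With these parameters, $r=\Lambda^{-\alpha}\ge1/\Lambda$. Let $W^\eta=W_m$, where $m$ is the largest integer with $\eta\le\eta_0\Lambda^{-m}$. Then $r^m\le(\Lambda\eta/\eta_0)^\alpha$, and Lemma 5(b) gives (4). ∎

We now analyze Algorithm 2. By (4), $\eta Y_i\le\frac14$ for all $i$. For $y\le\frac12$ we have $-y-y^2\le\ln(1-y)\le-y$. One update from $q$ to $q'$ therefore satisfies

$$\ln\frac{q_i'}{q_i}\ge-\frac1N+\eta\big(\langle q,Y\rangle-Y_i-\eta Y_i^2\big).$$

All weights lie between $1/((N+1)(k+1))$ and $1$. Let $\mathcal L=1+\ln((N+1)(k+1))$. Summing over any interval of deployments gives

$$\sum_e\langle q_e,Y_e\rangle\le\frac{\mathcal L}\eta+\sum_e\big(Y_{e,i}+\eta Y_{e,i}^2\big). \tag{12}$$

Assume $\eta\le1/(4M\eta_0^\alpha)$. Fix a deployment and condition on the past. For eligible $i$, write $\psi_i=2M(\eta/q_i)^\alpha$, so that $\eta\psi_i\le\frac12$. The cross term in $Y_i^2$ is nonpositive. Hence (4) gives

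$$\mathbb E[Y_i+\eta Y_i^2]\le\mathbb E\Big[X+\frac\eta{q_i}X^2\ \Big|\ I=i\Big]-\psi_i+\eta\psi_i^2\le\widehat J^{\,i}.$$

For ineligible $i$, the left side is zero, so the same bound holds.

An ineligible draw costs at most $G$, and it has $(\eta/q_i)^\alpha>\eta_0^\alpha$. With $M'=2M+G\eta_0^{-\alpha}$, it follows that

$$\mathbb EX-\mathbb E\langle q,Y\rangle\le M'\sum_iq_i(\eta/q_i)^\alpha\le M'\big((k+1)\eta\big)^\alpha.$$

Taking expectations in (12) now gives

$$\mathsf{Reg}\le\mathcal L/\eta+M'N\big((k+1)\eta\big)^\alpha.$$

The quantity $\big(\mathcal L/(N(k+1)^\alpha)\big)^{1/(1+\alpha)}$ is bounded uniformly in $k$ and $N$. Taking $\eta$ to be a sufficiently small constant multiple of it meets the restriction on $\eta$ and gives the stated rate. ∎

### E.2 Proof of Theorem 5(b)

Suppose a learner has $\mathsf{Reg}\le\mathcal R$ on all sequences with $k=1$. Set

$$\Gamma=(\mathcal R+G)/\sigma,\qquad\delta=\tfrac14(4\kappa\Gamma)^{-1/\beta}.$$

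By (3), $\Gamma^*(\delta)\ge2\Gamma$.

We choose the instances one at a time. Once the first $e-1$ are fixed, the learner's behavior in deployment $e$ is a randomized wrapper for initial states of norm one. Comparing with $\overline\pi$ on the interval $\{e\}$ shows that its expected cost is at most $\mathcal R+G\le\Gamma\cdot\mathsf{OPT}$ on every such instance.

This wrapper extends to initial states of any norm $\lambda>0$ by rescaling. Indeed, replacing $f_t(z)$ by $f_t(\lambda z)/\lambda$ and $\widehat\pi_t(x)$ by $\widehat\pi_t(\lambda x)/\lambda$ preserves Assumption 1 and all cost ratios.

The extended wrapper is $\Gamma$-robust, so it is not $(1+\delta)$-consistent. Hence some instance with $\|x_0\|=1$ has

$$\mathbb E\,\mathsf{ALG}_e>(1+\delta)\widehat J\ge\widehat J+\delta\sigma.$$

Take it as instance $e$. This choice depends on the learner's algorithm but not on its seed, so the sequence is fixed in advance. Summing over $e$ gives $\mathcal R\ge N\delta\sigma$. Therefore $(\mathcal R+G)^{1+1/\beta}=\Omega(N)$. ∎

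### E.3 Proof of Theorem 5(c)

Fix a system from Appendix C.2 with gap $\kappa$ and $1/p'\ge1-1/\kappa-\epsilon$. This is possible by taking $b$ slightly below $\kappa$ and going near the limit.

Let $m$ be the least positive integer for which $\chi=\nu^{m-1}$ satisfies $N\chi\le k/4$. Since $N\ge k$, we have $m\ge2$ and $N\chi>\nu k/4$.

Draw the deployments independently, either all from $\mathbb P_0$ or all from $\mathbb P_i$. Let $N_i$ count the deployments in which $H^i$ occurs. By Lemma 4, some $i$ has $\mathbb P_0(N_i\ge1)\le N\chi/k$.

Couple the two laws by truncating $\tau^i$. Almost surely, the learner sees no difference before the first occurrence of $H^i$. Hence $\mathbb P_i(N_i\ge1)=\mathbb P_0(N_i\ge1)$. In each later deployment, $H^i$ has conditional probability at most $\chi$. Since $k\ge2$,

$$\mathbb E_iN_i\le\frac{N\chi}k(1+N\chi)\le\tfrac34N\chi.$$

By Lemma 4, the learner's total expected cost under $\mathbb P_i$ is at least $NP_1-\frac34N\chi\Delta$.

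The geometric law of $\tau$ is memoryless, so

$$\mathbb EJ_{\min\{\tau,m\}}=P_1-\nu^m(P_1-P_b)g^m=P_1-\chi\Delta.$$

By (8), for sufficiently small $\iota$, black box $i$ has total expected cost at most $NP_1-\frac78N\chi\Delta$. Some fixed sequence of instances therefore gives regret at least

$$\tfrac18N\chi\Delta\ge\tfrac1{32}\nu^2(P_1-P_b)\,kg^m$$

on the interval $[1,N]$. Finally, $g^m\ge\chi^{-1/p'}\ge(N/k)^{1/p'}$. ∎
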